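# The Minimax Regret of Projection-free Online Learning with Parallel Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free online algorithms access their decision set through a linear optimization (LO) oracle. Recent lower bounds describe how their regret depends on the number of oracle calls. However, calls that do not depend on one another can run in parallel, and these bounds leave open how much parallelism helps. With one batch of calls in each of $T$ rounds in dimension $n$, the best known regret is $O(\min\{T^{3/4},n^{1/4}\sqrt T\})$. We prove that, for batches of size $m\ge T^2$, the minimax regret is
$$\Theta\left(\min\left\{T^{3/4},\ \sqrt T+\left(\frac{nT}{\log (2m)}\right)^{1/4}\right\}\right).$$
In particular, the dimension-free $O(\sqrt T)$ regret of projected gradient descent is attainable for every $n\le T$. We also obtain matching bounds for other numbers of batches. Our algorithm reweights one batch of perturbed calls to simulate many dependent ones, and works against adaptive convex losses. Our lower bound holds for randomized algorithms and linear losses fixed in advance, so smoothness cannot improve these rates.

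## 1 Introduction

In online convex optimization (OCO), a player picks a point $x_t$ of a convex set $\mathcal K\subseteq\mathbb R^n$ in each round $t=1,\dots,T$, and then pays $f_t(x_t)$ for a convex function $f_t$ chosen by an adversary. Performance is measured by the regret
$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
Online gradient descent attains the optimal $O(\sqrt T)$ regret in every dimension (Zinkevich, 2003), at the price of one projection per round. For sets such as flow polytopes and trace-norm balls, linear optimization (LO) is much cheaper than projection. This has motivated projection-free algorithms, beginning with online Frank-Wolfe (OFW), which has $O(T^{3/4})$ regret with one LO call per round (Hazan and Kale, 2012).

The exponent $3/4$ was recently shown to be unavoidable (Aggarwal, 2026; Weibel et al., 2026). In the worst case over dimensions, $O(\sqrt T)$ regret requires $\Omega(T^2)$ calls in total. However, a player with many processors waits only for calls that depend on earlier answers. Its cost is the number of *batches* of calls. If it can submit $T$ calls at once in every round, a lower bound on the total number of calls gives nothing beyond $\Omega(\sqrt T)$.

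The standard way to use a batch is to average many independent samples of follow the perturbed leader (FTPL) (Kalai and Vempala, 2005; Hazan and Minasyan, 2020; Suggala and Netrapalli, 2020). With Gaussian perturbations, this gives $O(n^{1/4}\sqrt T)$ regret. The dimension multiplies the optimal rate, and for $n\ge T$ the bound is no better than that of OFW. Since projection-free methods are designed for high dimensions, it is natural to ask whether parallel calls help there, and by how much.

We answer this question with upper and lower bounds that match up to universal constants. Write $N$ for the number of batches, $m$ for their size, and
$$\nu=\frac{n}{\ln(2mN)}.$$

- First, we give an algorithm whose expected regret with one batch per round is $O(\sqrt T+(nT)^{1/4}+T^{3/4}m^{-1/4})$. The dimension now enters through an additive term. At $n=T$, this improves the known $O(T^{3/4})$ bound to $O(\sqrt T)$.
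- Second, we prove that every randomized player has regret $\Omega(T\min\{N^{-1/4},\nu^{1/4}N^{-3/4}\})$ whenever $N$ is at most a small constant times $\nu$. The losses are linear and fixed in advance.
- Third, for $m\ge N^2$, we conclude that the minimax regret is $\Theta(\sqrt T+T\min\{N^{-1/4},\nu^{1/4}N^{-3/4}\})$. This holds in the range above, and in every dimension if $N\ge T$.

The table shows the case of one batch of sufficiently large polynomial size per round, ignoring logarithms.

| Dimension | Previous upper bound | Previous lower bound | Minimax regret |
|---|---|---|---|
| $n\le T$ | $n^{1/4}\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| $T\le n\le T^2$ | $T^{3/4}$ | $\sqrt T$ | $(nT)^{1/4}$ |
| $n\ge T^2$ | $T^{3/4}$ | $\sqrt T$ | $T^{3/4}$ |

Section 2 discusses earlier work. Section 3 states the algorithm and the bounds, Section 4 proves them, and Section 5 lists the cases that remain open.

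## 2 Related Work

Our results connect projection-free online learning with the parallel complexity of convex optimization.

### 2.1 Projection-free Online Learning

After OFW, faster rates were obtained for special sets such as polytopes (Garber and Hazan, 2016) and with membership oracles (Mhammedi, 2022). For general sets, Garber and Kretzu (2022) maintain an infeasible sequence with low regret and play feasible points close to it. Our algorithm also keeps such a pair of sequences. Wan et al. (2022) analyze OFW with delayed gradients by comparing it with a slowly moving reference sequence, so that the cost of staleness adds to the LO error. We use this comparison in the last step of the proof of Theorem 1.

Hazan and Minasyan (2020) show that sampled FTPL has $O(\sqrt{nT})$ regret with $T$ calls per round. For smooth losses, they obtain $O(\sqrt nT^{2/3})$ regret with one call per round. The sharper factor $n^{1/4}$ comes from the analysis of Gaussian smoothing (Duchi et al., 2012; Abernethy et al., 2014). Suggala and Netrapalli (2020) exploit the fact that the samples can be computed in parallel.

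On the negative side, Weibel et al. (2026) prove an $\Omega(T^{3/4})$ lower bound. Aggarwal (2026) shows that with $Q$ calls the minimax regret for convex losses is $\Theta(\sqrt T+T/Q^{1/4})$ in the worst case over dimensions. That paper also gives a lower bound for smooth losses and identifies where it matches the convex rate. We adopt the same model of access to $\mathcal K$, and we do not claim the high-dimensional exponent $1/4$ as new. Our lower bound shows that this exponent survives wide batches even for linear losses, and it gives the sharp dependence on $n$.

### 2.2 Parallel Convex Optimization

Nemirovski (1994) showed that parallel gradient queries do not speed up non-smooth minimization in very high dimension; see also Diakonikolas and Guzmán (2019). Bubeck et al. (2019) sharpened this result with a "wall" that makes uninformed queries useless. They also observed that one batch of Gaussian queries can be reweighted to evaluate a smoothed gradient throughout a ball. Later work developed acceleration with ball oracles (Carmon et al., 2020), damped steps that avoid a line search (Carmon et al., 2022), and stochastic gradient descent on reweighted queries (Carmon et al., 2023).

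Our algorithm uses reweighted queries and a damped step from this line of work. We do not apply these methods to each projection separately, because that would incur the smoothing error at every projection. Instead, a single potential function charges this error once for the whole game.

Our lower bound combines a random rotation and a set-valued analogue of the wall with the simplex obstruction for Frank-Wolfe methods (Jaggi, 2013; Lan, 2013). It repeats the obstruction over phases and uses feasibility to confine the player to the revealed part of the set. We claim no novelty for these last two devices (cf. Aggarwal, 2026).

## 3 Main Results

We first describe the model. We then present the algorithm, the lower bound, and the resulting minimax rate.

### 3.1 Preliminaries

All norms are Euclidean, $[k]=\{1,\dots,k\}$, and $(a)_+=\max\{a,0\}$. We make two standard assumptions.

**Assumption 1.** The set $\mathcal K$ is compact and convex, contains the origin, and has diameter at most $D$.

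**Assumption 2.** Each $f_t$ is convex. After playing $x_t$, the player receives a subgradient $g_t$ of $f_t$ at $x_t$ with $\|g_t\|\le G$.

The player knows $n,T,G,D$, and learns about $\mathcal K$ only through an oracle.

**Definition 1.** An *LO oracle* for $\mathcal K$ is a measurable map $\mathcal O:\mathbb R^n\to\mathcal K$ with $\mathcal O(c)\in\arg\max_{x\in\mathcal K}\langle c,x\rangle$. A *batch* is a list of queries that are all chosen before any of them is answered.

**Definition 2.** For $N,m\ge1$, an *$(N,m)$-player* is a measurable, possibly randomized strategy that submits at most $N$ batches of at most $m$ queries each, at times of its choice. For every admissible set, oracle and loss sequence, its decisions must lie in $\mathcal K$ almost surely.

The minimax regret $R^*(T,n,N,m)$ is the infimum over $(N,m)$-players of the supremum of $\mathbb E[R(T)]$ over sets, oracles and loss sequences fixed in advance.

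### 3.2 A Parallel Projection-free Algorithm

After dividing all oracle answers by $D$ and replacing $G$ by $GD$, we may describe and analyze the algorithm for $D=1$. Define the support function and its Gaussian smoothing by
$$h(w)=\max_{x\in\mathcal K}\langle w,x\rangle,\qquad \Phi(w)=\mathbb E\,h(w+\sigma Z),\qquad \sigma=\frac1{\sqrt n},$$
where $Z$ is a standard Gaussian vector.

Let $\theta$ be a scaled sum of negative gradients. Projecting $\theta$ onto $\mathcal K$ amounts to writing $\theta=w+u$, where $u$ maximizes $\langle w,\cdot\rangle$ over $\mathcal K$. We maintain an approximate decomposition of this kind, and use each batch to reduce the residual $e=\theta-w-u$.

Algorithm 1 submits Gaussian queries around $w+\alpha e$. It then runs stochastic gradient descent on $\Phi-\langle u,\cdot\rangle$ from that point. Likelihood ratios make the stored answers unbiased at each new iterate, so no further calls are needed. The descent stops if it leaves a ball of radius $r$, because the ratios then become too variable.

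---

**Algorithm 1** $\mathrm{Correct}(\theta,w,u)$, with parameters $\eta,\varepsilon,r,m$

1. Set $e=\theta-w-u$, $\ \alpha=4\eta/\max\{\|e\|,\varepsilon\}$, and $s_0=0$.
2. Draw independent standard Gaussian vectors $Z_1,\dots,Z_m$.
3. In one batch, obtain $v_i=\mathcal O(w+\alpha e+\sigma Z_i)$ for all $i\in[m]$.
4. For $i=1,\dots,m$:
   - Set $d_i=-4\alpha s_{i-1}$. If $\|d_i\|>r$, exit the loop.
   - Set $\rho_i=\exp\left(\langle Z_i,d_i\rangle/\sigma-\|d_i\|^2/(2\sigma^2)\right)$.
   - Set $s_i=s_{i-1}+\frac\alpha m\rho_i(v_i-u)$.
5. Let $I$ be the number of completed iterations, and set $\mu=\frac\alpha m\sum_{i\le I}\rho_i$.
6. Return $w^+=w+\frac1m\sum_{i\le I}(\alpha e+d_i)$ and $u^+=u+s_I/\max\{1,\mu\}$.

---

To spread $N$ batches over $T$ rounds, define
$$A=\min\{T,N\},\qquad \ell=\lceil T/A\rceil,\qquad B=\lfloor N/A\rfloor,\qquad J=AB\in[N/2,N].$$
For $a\in[A]$, block $a$ consists of the rounds $\mathcal T_a=\{(a-1)\ell+1,\dots,a\ell\}\cap[T]$. It is followed by the correction steps $\mathcal J_a=\{(a-1)B+1,\dots,aB\}$. When $N=T$, there is exactly one batch per round.

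---

**Algorithm 2** Parallel Projection-free Online Learning

1. Set $\theta_j=w_j=u_j=0$ for all $j\le0$.
2. For $a=1,\dots,A$:
   - In every round $t\in\mathcal T_a$, play $x_t=\frac1B\sum_{j\in\mathcal J_a}u_{j-B-1}$ and receive $g_t$.
   - For each $j\in\mathcal J_a$ in increasing order, set
$$q_j=-\frac1{G\ell}\sum_{t\in\mathcal T_a}g_t,\qquad \theta_j=\theta_{j-1}+\eta q_j,\qquad (w_j,u_j)=\mathrm{Correct}(\theta_j,w_{j-1},u_{j-1}).$$

---

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For any $\lambda>0$, let*
$$\varepsilon=\max\left\{\frac{32}{\sqrt A},\ \left(\frac{1024\,n}{\lambda J^3}\right)^{1/4},\ \left(\frac{40\exp(\lambda)}{mJ}\right)^{1/4}\right\},\tag{1}$$
*where the middle entry is omitted if $m=1$. With $\eta=1/(\varepsilon J)$ and $r=\min\{\eta,\sqrt{\lambda/n}\}$, Algorithm 2 is an $(N,m)$-player and satisfies*
$$\mathbb E[R(T)]\le16\,GD\,\varepsilon T.$$
*This holds even if each $f_t$ is chosen after seeing $x_1,\dots,x_t$.*

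**Remark 1.** For $N=T$ and $\lambda=1$, the bound is
$$O\left(GD\left(\sqrt T+(nT)^{1/4}+T^{3/4}m^{-1/4}\right)\right).$$
Batches of size $m=\lceil T^2/\max\{n,T\}\rceil$ already make the last term no larger than the other two combined. For $n\le T^2$, the algorithm then makes $O(\varepsilon^{-4})$ calls in total. This is the same order that optimal dimension-free sequential methods need for regret $\varepsilon T$ (Aggarwal, 2026). Processing a batch takes $O(mn)$ arithmetic operations.

### 3.3 Lower Bound for Linear Losses

The next theorem shows that the dimension-dependent term in (1) is necessary until it reaches the rate $N^{-1/4}$, which Theorem 1 attains with $m=1$.

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. If $N\le2^{-23}\nu$, then for every $(N,m)$-player there are a set, an LO oracle and a fixed sequence of linear losses, satisfying Assumptions 1 and 2, such that*
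$$\mathbb E[R(T)]\ge c_0\,GD\left(\sqrt T+T\min\left\{\frac1{N^{1/4}},\frac{\nu^{1/4}}{N^{3/4}}\right\}\right).$$

**Remark 2.** Linear losses are smooth with every smoothness parameter. Taking $m=1$ and $n\ge2^{23}N^2\ln(2N)$, Theorems 1 and 2 show that the minimax regret for smooth losses with $N$ sequential calls is $\Theta(GD(\sqrt T+T/N^{1/4}))$, whatever that parameter is. In particular, no randomized algorithm with one call per round attains the $T^{2/3}$ rate of Hazan and Minasyan (2020) without a dimension factor.

### 3.4 The Minimax Regret

Combining the two theorems determines the rate, including its logarithmic dependence on the batch size.

**Corollary 1.** *Suppose $m\ge N^2$, and either $N\ge T$ or $N\le2^{-23}\nu$. Then, with universal constants,*
$$R^*(T,n,N,m)=\Theta\left(GD\left(\sqrt T+T\min\left\{\frac1{N^{1/4}},\frac{\nu^{1/4}}{N^{3/4}}\right\}\right)\right).$$

**Remark 3.** Setting $N=T$ gives the formula in the abstract. The corollary also determines how many batches optimal regret requires when $n\ge T$. Up to logarithmic factors, $\min\{T^2,n^{1/3}T^{2/3}\}$ batches of polynomial size are necessary and sufficient for $O(GD\sqrt T)$ regret.

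## 4 Theoretical Analysis

The upper bound rests on a dichotomy for each batch. If the descent in Algorithm 1 runs to the end, a full correction step is taken. If it stops early, it has traveled far, and this alone lowers the potential enough. The lower bound hides a chain of vertices so that a batch reveals at most one new link.

### 4.1 Proof of Theorem 1

The point $u^+$ returned by Algorithm 1 is a convex combination of $u,v_1,\dots,v_I$, since the weights of the $v_i$ are nonnegative and sum to $\mu/\max\{1,\mu\}\le1$. Hence all decisions are feasible, and $J\le N$ batches are used. Because $R(T)\le GDT$ always holds, we may assume $\varepsilon\le1$. As before, we take $D=1$.

From (1) and $\eta=1/(\varepsilon J)$, we have
$$\eta\le\eta B=\frac1{\varepsilon A}\le\frac\varepsilon{1024},\qquad m\varepsilon^3\ge40\eta\exp(\lambda),\qquad r^2\varepsilon\ge1024\eta^3\ \text{ if }m>1.\tag{2}$$
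The last inequality follows from the first when $r=\eta$, and from the middle entry of (1) when $r^2=\lambda/n$.

Define the potential
$$W(\theta,w,u)=\Phi(w)+\tfrac12\|\theta-w\|^2+\tfrac12\|\theta-w-u\|^2.$$
The effect of one batch is described by the following lemma.

**Lemma 1.** *Fix $\theta,w\in\mathbb R^n$ and $u\in\mathcal K$, and let $e=\theta-w-u$. With the parameters above, Algorithm 1 ensures $\|w^+-w\|\le5\eta$ and*
$$\mathbb E\,W(\theta,w^+,u^+)\le W(\theta,w,u)-2\eta\|e\|+6\eta\varepsilon.$$

Let $y_j=\theta_j-w_{j-1}$ and $e_j=y_j-u_{j-1}$, which both vanish for $j\le0$. Let $W_j=W(\theta_j,w_j,u_j)$. Applying $\frac12\|y\|^2-\frac12\|y-p\|^2\le\langle p,y\rangle$ to both quadratic terms and using $\|q_j\|\le1$, we obtain
$$W(\theta_j,w_{j-1},u_{j-1})-W_{j-1}\le\eta\langle q_j,y_j\rangle+\eta\|e_j\|.$$
The Gaussian vectors of step $j$ are independent of its inputs, so Lemma 1 applies conditionally and gives
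$$\mathbb E[W_j-W_{j-1}]\le\eta\,\mathbb E\big[\langle q_j,y_j\rangle-\|e_j\|\big]+6\eta\varepsilon.\tag{3}$$
All variables here are bounded, since $\theta_j$ and $w_j$ move by at most $5\eta$ per step.

Next, we bound the potential at both ends. The set $\mathcal K$ lies in the unit ball, so $W_0=\Phi(0)\le\sigma\sqrt n=1$. Jensen's inequality gives $\Phi\ge h$. Therefore, for every $x\in\mathcal K$,
$$W_J\ge\langle w_J,x\rangle+\langle\theta_J-w_J,x\rangle-\tfrac12\|x\|^2\ge\eta\Big\langle\sum_{j=1}^Jq_j,x\Big\rangle-\tfrac12.$$
Maximizing over $x$ and summing (3) yields
$$\mathbb E\left[h\Big(\sum_{j=1}^Jq_j\Big)-\sum_{j=1}^J\langle q_j,y_j\rangle+\sum_{j=1}^J\|e_j\|\right]\le\frac3{2\eta}+6\varepsilon J=\frac{15}2\varepsilon J.\tag{4}$$

It remains to pass from the points $y_j$ to the older feasible points that are actually played. By convexity of the losses, and because $q_j$ is constant on each $\mathcal J_a$,
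$$R(T)\le\max_{x\in\mathcal K}\sum_{t=1}^T\langle g_t,x_t-x\rangle=\frac{G\ell}B\left(h\Big(\sum_{j=1}^Jq_j\Big)-\sum_{j=1}^J\langle q_j,u_{j-B-1}\rangle\right).\tag{5}$$
Lemma 1 implies $\|y_j-y_{j-1}\|\le6\eta$. Since $u_{j-B-1}=y_{j-B}-e_{j-B}$, it follows that
$$-\langle q_j,u_{j-B-1}\rangle\le-\langle q_j,y_j\rangle+6\eta B+\|e_{j-B}\|.$$
Substituting this into (5), and using (4), (2) and $\ell A\le2T$, we conclude that
$$\mathbb E[R(T)]\le\frac{G\ell}B\left(\frac{15}2\varepsilon J+6\eta BJ\right)\le8G\ell A\varepsilon\le16G\varepsilon T.\qquad\blacksquare$$

### 4.2 Proof of Lemma 1

Write
$$s=s_I,\qquad\gamma=I/m,\qquad\Delta_w=w^+-w,\qquad\Delta_u=u^+-u,\qquad\omega=\alpha^2\exp(\lambda)/m.$$
For $i\le I$ we have $\|d_i\|\le r\le\eta$, so
$$\|\Delta_w-\gamma\alpha e\|\le\eta.\tag{6}$$
As $\alpha\|e\|\le4\eta$, this proves $\|\Delta_w\|\le5\eta$. We also note that $\alpha\le4\eta/\varepsilon\le1/256$.

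Let $F(p)=\Phi(p)-\langle u,p\rangle$. Since $\theta-w=u+e$, expanding the squares gives
$$\begin{aligned}
W(\theta,w^+,u^+)-W(\theta,w,u)
&=F(w^+)-F(w)-2\langle e,\Delta_w\rangle-\langle e,\Delta_u\rangle+\tfrac12\|\Delta_w\|^2+\tfrac12\|\Delta_w+\Delta_u\|^2\\
&\le\big[F(w^+)-F(w)\big]+\big[\|\Delta_u\|^2-\langle e,\Delta_u\rangle\big]+\big[\tfrac32\|\Delta_w\|^2-2\langle e,\Delta_w\rangle\big].
\end{aligned}\tag{7}$$
We bound the three brackets in turn.

**The first bracket.** The vector $\mathcal O(p)$ is a subgradient of $h$ at $p$. Hence $F$ is convex, and $F'(p)=\mathbb E\,\mathcal O(p+\sigma Z)-u$ is a subgradient of $F$ at $p$.

Put $p_i=w+\alpha e+d_i$. Then $p_i-w=\alpha(e-4s_{i-1})$ and $w^+=(1-\gamma)w+\frac1m\sum_{i\le I}p_i$. By convexity,
$$F(w^+)-F(w)\le\frac1m\sum_{i\le I}\big(F(p_i)-F(w)\big)\le\sum_{i\le I}\Big\langle\frac\alpha mF'(p_i),\,e-4s_{i-1}\Big\rangle.\tag{8}$$

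Let $\mathbb E_i$ denote expectation given $Z_1,\dots,Z_{i-1}$. These variables determine the event $\{i\le I\}$ and, on that event, the vector $d_i$. The weight $\rho_i$ is the density of a standard Gaussian shifted by $d_i/\sigma$, relative to the unshifted one, evaluated at $Z_i$. Thus, on $\{i\le I\}$,
$$\mathbb E_i[s_i-s_{i-1}]=\frac\alpha mF'(p_i),\qquad\mathbb E_i[\rho_i]=1,\qquad\mathbb E_i[\rho_i^2]=\exp\left(\frac{\|d_i\|^2}{\sigma^2}\right)\le\exp(\lambda).\tag{9}$$
Since $\|v_i-u\|\le1$, this implies $\mathbb E\sum_{i\le I}\|s_i-s_{i-1}\|^2\le\omega$. Taking expectations in (8), we get
$$\begin{aligned}
\mathbb E[F(w^+)-F(w)]&\le\mathbb E\sum_{i\le I}\langle s_i-s_{i-1},e-4s_{i-1}\rangle\\
&=\mathbb E\Big[\langle s,e\rangle-2\|s\|^2+2\sum_{i\le I}\|s_i-s_{i-1}\|^2\Big]\\
&\le\mathbb E\big[\langle s,e\rangle-2\|s\|^2\big]+2\omega.
\end{aligned}\tag{10}$$

**The second bracket.** We have $\|\Delta_u\|\le\|s\|\le\mu$, and therefore $\|s-\Delta_u\|\le(\mu-1)_+$. Write $\mu=\gamma\alpha+Y$ with $Y=\frac\alpha m\sum_{i\le I}(\rho_i-1)$. By (9), $Y$ is a sum of martingale differences with $\mathbb E Y^2\le\omega$. Since $(\mu-1)_+\le(Y-\frac12)_+\le Y^2/2$, we obtain
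$$\mathbb E\big[\|\Delta_u\|^2-\langle e,\Delta_u\rangle\big]\le\mathbb E\big[\|s\|^2-\langle e,s\rangle\big]+\frac{\|e\|\omega}2.\tag{11}$$

**The third bracket.** By (6) and $3\gamma\alpha\le1$,
$$\begin{aligned}
\tfrac32\|\Delta_w\|^2-2\langle e,\Delta_w\rangle&\le3\gamma^2\alpha^2\|e\|^2+3\eta^2-2\gamma\alpha\|e\|^2+2\eta\|e\|\\
&\le-\gamma\alpha\|e\|^2+2\eta\|e\|+3\eta^2.
\end{aligned}\tag{12}$$

Substituting (10), (11) and (12) into (7), the expected change of the potential is at most
$$-\mathbb E\big[\|s\|^2+\gamma\alpha\|e\|^2\big]+2\eta\|e\|+3\eta^2+\Big(2+\frac{\|e\|}2\Big)\omega.\tag{13}$$

We claim that, for every outcome,
$$\|s\|^2+\gamma\alpha\|e\|^2\ge4\eta(\|e\|-\varepsilon).\tag{14}$$
This is immediate if $\|e\|\le\varepsilon$. Otherwise $\alpha=4\eta/\|e\|$, and there are two cases.

- If $I=m$, then $\gamma\alpha\|e\|^2=4\eta\|e\|$. This case always occurs when $m=1$, because $d_1=0$.
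- If $I<m$, the loop was exited because $4\alpha\|s\|>r$. By (2),
$$\|s\|^2>\frac{r^2\|e\|^2}{256\eta^2}\ge\frac{r^2\varepsilon}{256\eta^2}\|e\|\ge4\eta\|e\|.$$

Finally, (2) gives $3\eta^2\le\eta\varepsilon$. Together with $\varepsilon\le1$ and the definition of $\alpha$, it also gives
$$\Big(2+\frac{\|e\|}2\Big)\omega\le\frac{16\eta^2\exp(\lambda)}m\Big(\frac2{\varepsilon^2}+\frac1{2\varepsilon}\Big)\le\frac{40\eta^2\exp(\lambda)}{m\varepsilon^2}\le\eta\varepsilon.$$
With (14), these estimates bound (13) by $-2\eta\|e\|+6\eta\varepsilon$. $\blacksquare$

### 4.3 Proof of Theorem 2

We first recall the classical bound. Let $\mathcal K$ be the centered ball of radius $D/2$, and let $f_t(x)=G\zeta_tx(1)$, where $x(1)$ is the first coordinate and the $\zeta_t$ are independent uniform signs. By Khintchine's inequality, every player has
$$\mathbb E[R(T)]=\frac{GD}2\,\mathbb E\Big|\sum_{t=1}^T\zeta_t\Big|\ge GD\sqrt{T/8}.\tag{15}$$
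Some fixed sign sequence attains at least this value. It therefore suffices to establish the second term of the theorem. By scaling, we take $G=1$ and $D=5$.

**Parameters.** Define
$$\kappa=\sqrt{\frac{76}\nu},\qquad\Lambda=\min\left\{\sqrt{32N},\frac1{\kappa\sqrt{128N}}\right\},\qquad L=\lfloor\Lambda\rfloor,\qquad M=\left\lceil\frac{32N}L\right\rceil,$$
and put $S=ML$ and $\delta=M^{-1/2}$. The hypothesis $N\le2^{-23}\nu$ gives $64N\kappa^2\le1/1024$ and $64N\le n/2$. In particular, $\Lambda\ge1$. It follows that
$$1\le L\le M,\qquad32N\le S\le64N\le\frac n2,\qquad\kappa\sqrt L\le\frac\delta{32},\qquad\kappa\delta\sqrt{2L}\le\frac1S.\tag{16}$$
The last two inequalities are equivalent to $\kappa^2S\le1/1024$ and $2\kappa^2L^2S\le1$, respectively. Moreover, $\delta^2=L/S\ge\Lambda/(128N)$, so
$$\delta=\Omega\big(\min\{N^{-1/4},\nu^{1/4}N^{-3/4}\}\big).$$
Our goal is thus a regret of $\Omega(\delta T)$. If $M>T/2$, then $\delta T<\sqrt{2T}$ and (15) suffices. From now on, assume $M\le T/2$.

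**The hard instance.** Let $\phi_1,\dots,\phi_S$ be a uniformly random orthonormal sequence in $\mathbb R^n$. The next lemma supplies gain vectors $a_s$ and vertices $v_s$. Each vertex earns nothing from later gain vectors, yet on earlier gain vectors it looks like a mixture of earlier vertices.

**Lemma 2.** *There are vectors $v_0=0$, $x^*$, and $a_s,v_s,z_s$ for $s\in[S]$, each a linear combination of $\phi_1,\dots,\phi_S$ with coefficients depending only on $L$ and $M$, with the following properties.*

*(a) We have $\|a_s\|\le1$, and $a_s$ is a combination of at most $L$ of $\phi_1,\dots,\phi_s$. Also $\|v_s\|\le\sqrt2$, and $v_s$ lies in the span of $\phi_1,\dots,\phi_{\min\{s+1,S\}}$.*

*(b) We have $\langle a_s,v_{s'}\rangle=0$ for $s'<s$, and $\langle a_s,v_{s'}\rangle\le\delta$ for all $s'$.*

*(c) We have $x^*\in\operatorname{conv}\{v_1,\dots,v_S\}$. If $s=(j-1)L+i$ with $i\in[L]$, then $\langle a_s,x^*\rangle=\delta(L-i+1)/L$.*

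*(d) We have $z_s\in\operatorname{conv}\{v_0,\dots,v_{s-1}\}$. The vector $v_s-z_s$ is nonzero, has norm at most $\delta\sqrt{2L}$, and is orthogonal to $\phi_1,\dots,\phi_{s-1}$.*

For $0\le k,p\le S$, define
$$\mathcal C_k=\{\xi:\|\xi\|\le1,\ |\langle\phi_s,\xi\rangle|\le\kappa\text{ for all }s\le k\},$$
$$\mathcal K_p=\operatorname{conv}\bigcup_{s=0}^p(v_s+\beta_s\mathcal C_S),\qquad\text{where }\beta_s=1-\frac sS.$$
Each $\mathcal K_p$ contains the origin and lies in the ball of radius $1+\sqrt2$, so it satisfies Assumption 1. The hard set is $\mathcal K_S$, which contains $x^*$.

By Lemma 2(a), the Cauchy-Schwarz inequality and (16), every $\xi\in\mathcal C_S$ satisfies $\langle a_s,\xi\rangle\le\kappa\sqrt L\le\delta/32$. With Lemma 2(b), this gives
$$\langle a_s,x\rangle\le\frac\delta{32}+\delta\,\mathbf 1\{p\ge s\}\qquad\text{for all }x\in\mathcal K_p.\tag{17}$$

Let $H=\lfloor T/M\rfloor\ge2$ and $T'=MH\ge T/2$. For $0\le t\le T'$, put $s(t)=\lceil tS/T'\rceil$. The losses are $f_t(x)=-\langle a_{s(t)},x\rangle$ for $t\in[T']$, and $f_t=0$ afterwards.

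If $t=(j-1)H+b$ with $b\in[H]$, then $s(t)=(j-1)L+\lceil bL/H\rceil$. Hence Lemma 2(c) gives
$$\sum_{t=1}^{T'}\langle a_{s(t)},x^*\rangle\ge\delta M\sum_{b=1}^H\Big(1-\frac bH\Big)=\frac{\delta M(H-1)}2\ge\frac{\delta T'}4.\tag{18}$$

**The oracles.** Let $\xi_k(c)$ be the maximizer of $\langle c,\cdot\rangle$ over $\mathcal C_k$ that has the smallest norm. Define
$$\mathcal O_{p,k}(c)=v_s+\beta_s\xi_k(c),$$
where $s$ is the smallest index in $\{0,\dots,p\}$ that maximizes $\langle c,v_s+\beta_s\xi_k(c)\rangle$. Then $\mathcal O_{p,S}$ is an LO oracle for $\mathcal K_p$. By Lemma 2(a), the map $\mathcal O_{k,k}$ depends only on $\phi_1,\dots,\phi_{\min\{k+1,S\}}$.

Call a query $c$ *$k$-regular* if $\mathcal O_{p,S}(c)=\mathcal O_{k,k}(c)$ for every $p\in\{k,\dots,S\}$. Every query is $S$-regular. For smaller $k$, we have the following estimate.

**Lemma 3.** *Let $0\le k<S$, and let $c$ be a measurable function of $\phi_1,\dots,\phi_k$ and of a random seed independent of all the $\phi_s$. Then $c$ is $k$-regular with probability at least $1-3S\exp(-n\kappa^2/4)$.*

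**An auxiliary game.** We run the player for $T'$ rounds while maintaining a *level* $k$, initially $0$.

- A batch submitted at level $k$ is answered by $\mathcal O_{k,k}$. The level then becomes $\min\{k+1,S\}$.
- When $f_t$ is revealed, the level becomes $\max\{k,s(t)\}$.

If a transcript arises from no valid instance, we let the player continue in any fixed way that respects its budget.

Fix $k<S$. Everything that the player receives without the level exceeding $k$ is determined by its seed and $\phi_1,\dots,\phi_k$. At most one batch is submitted at level $k$. Whether it is submitted, and which queries it contains, are therefore functions of these same variables.

Let $\mathcal E$ be the event that every query is regular for the level at which it is submitted. We apply Lemma 3 to the at most $m$ queries at each level, treating missing queries as zero. Since $n\kappa^2/4=19\ln(2mN)$ and $S\le64N$, a union bound gives
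$$\Pr(\mathcal E^c)\le3S^2m\,(2mN)^{-19}\le\frac1{32}.\tag{19}$$
On $\mathcal E$, induction along the transcript shows that the auxiliary game coincides with the true game on $(\mathcal K_S,\mathcal O_{S,S})$ with the same seed.

Let $p_t$ be the level of the last batch submitted before $x_t$ is played in the auxiliary game, with $p_t=0$ if there is none. All earlier batches have level at most $p_t$. Thus, on $\mathcal E$, the transcript up to the choice of $x_t$ also coincides with that of the game on $(\mathcal K_{p_t},\mathcal O_{p_t,S})$.

By Definition 2 and Fubini's theorem, the player is almost surely feasible in all $S+1$ games $(\mathcal K_p,\mathcal O_{p,S})$ at once. Therefore,
$$x_t\in\mathcal K_{p_t}\quad\text{almost surely on }\mathcal E.\tag{20}$$

**Counting the profitable rounds.** Call a round $t\in[T']$ *profitable* if $p_t\ge s(t)$. We claim that, for such a round, a batch was submitted at every level $k$ with $s(t-1)\le k\le s(t)$.

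If $k=p_t$, this holds by definition, because $p_t\ge1$. If $k<p_t$, the level passed from at most $k$ to more than $k$ before $x_t$ was played. The losses revealed by then have indices at most $s(t-1)\le k$, so they cannot have caused this passage. It was therefore caused by a batch at level $k$, which proves the claim.

Consequently, for each profitable round $t$, the interval $((t-1)S/T',\,tS/T']$ is covered by the intervals $(k-1,k]$, where $k$ ranges over the levels of the batches. The former intervals are disjoint and have length $S/T'$, while the latter have total length at most $N$. So there are at most $NT'/S\le T'/32$ profitable rounds.

On $\mathcal E$ we use (17) and (20), and on $\mathcal E^c$ we use (17) with $p=S$. In the true game, this gives
$$\mathbb E\sum_{t=1}^{T'}\langle a_{s(t)},x_t\rangle\le\frac{\delta T'}{32}+\frac{\delta T'}{32}+\delta T'\Pr(\mathcal E^c)\le\frac{3\delta T'}{32}.$$
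Comparing with (18), we obtain $\mathbb E[R(T)]\ge5\delta T'/32\ge5\delta T/64$. Some fixed realization of $\phi_1,\dots,\phi_S$ attains at least this value, and it determines the set, the oracle and all the losses. $\blacksquare$

### 4.4 Proof of Lemma 2

We first work in $\mathbb R^S$, with standard basis $b_{j,i}$ for $j\in[M]$ and $i\in[L]$. We call $j$ the phase. For $s=(j-1)L+i$, define
$$a_s=\frac1{\sqrt L}\sum_{l=i}^Lb_{j,l},\qquad\bar v_j=\frac\delta{\sqrt L}\sum_{j'\le j}\sum_{l=1}^Lb_{j',l},\qquad v_s=\bar v_{j-1}+\delta\sqrt L\,b_{j,i},$$
with $\bar v_0=0$. Then $\bar v_j$ is the average of the $L$ vertices of phase $j$. Set $x^*=\bar v_M$. Set $z_s=v_{s-1}$ if $i\ge2$, and $z_s=\bar v_{j-1}$ if $i=1$.

The vectors $a_1,\dots,a_S$ are linearly independent. We apply the Gram-Schmidt process to them, and identify the resulting basis with $\phi_1,\dots,\phi_S$ by a linear isometry. Thus $\phi_1,\dots,\phi_s$ and $a_1,\dots,a_s$ have the same span for every $s$.

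For (a), different phases occupy orthogonal subspaces, so $a_s$ involves only basis vectors of its own phase. We have $\|a_s\|\le1$ and $\|v_s\|^2=(j-1)/M+L/M\le2$. Moreover, $b_{j,i}$ equals $\sqrt L(a_s-a_{s+1})$ if $i<L$, and $\sqrt La_s$ if $i=L$. Since $\bar v_{j-1}$ lies in the span of the earlier phases, the statement about the span containing $v_s$ follows.

For (b) and (c), the product $\langle a_s,v_{s'}\rangle$ equals $0$ if $s'<s$. It equals $\delta$ if $s'\ge s$ is in the same phase, and $\delta(L-i+1)/L$ if $s'$ is in a later phase. The last value also equals $\langle a_s,x^*\rangle$.

For (d), in both cases $z_s$ is a convex combination of $v_0,\dots,v_{s-1}$. If $i\ge2$, then $v_s-z_s=\delta\sqrt L(b_{j,i}-b_{j,i-1})$, and each of $a_1,\dots,a_{s-1}$ has equal entries in these two coordinates. If $i=1$, then $v_s-z_s=\delta\sqrt L\,b_{j,1}$, which is orthogonal to all earlier phases. $\blacksquare$

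### 4.5 Proof of Lemma 3

Condition on the seed and on $\phi_1,\dots,\phi_k$. This fixes $c$ and $\xi=\xi_k(c)$. Let $V$ be the orthogonal complement of $\phi_1,\dots,\phi_k$, and let $c_\perp$ be the projection of $c$ onto $V$. By (16), $\dim V\ge n/2$.

For each $s>k$, the vector $\phi_s$ is uniform on the unit sphere of $V$. By Lemma 2(d), so is $(v_s-z_s)/\|v_s-z_s\|$. We use the spherical cap bound (Ball, 1997, Lemma 2.2): a uniform unit vector $\phi$ in $\mathbb R^{n'}$ satisfies
$$\Pr(\langle\phi,y\rangle>\kappa\|y\|)\le\exp(-n'\kappa^2/2)$$
for every fixed $y$ and $0\le\kappa<1$. Hence, except with probability at most $3S\exp(-n\kappa^2/4)$, we have for all $s>k$
$$|\langle\phi_s,\xi\rangle|\le\kappa,\qquad\langle c,v_s-z_s\rangle\le\kappa\delta\sqrt{2L}\,\|c_\perp\|\le\frac{\|c_\perp\|}S,\tag{21}$$
where the last step uses (16).

We show that (21) implies $k$-regularity. Its first part says that $\xi\in\mathcal C_S$. Since $\mathcal C_S\subseteq\mathcal C_k$, the point $\xi$ is also the maximizer of smallest norm over $\mathcal C_S$, that is, $\xi_S(c)=\xi$.

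The set $\mathcal C_k$ contains the unit ball of $V$, so $\langle c,\xi\rangle\ge\|c_\perp\|\ge0$. For every $s>k$, the second part of (21) now gives
$$\langle c,v_s+\beta_s\xi\rangle\le\langle c,z_s\rangle+\Big(\beta_s+\frac1S\Big)\langle c,\xi\rangle\le\max_{s'<s}\langle c,v_{s'}+\beta_{s'}\xi\rangle.$$
The last inequality holds because $z_s\in\operatorname{conv}\{v_0,\dots,v_{s-1}\}$ and $\beta_{s'}\ge\beta_s+1/S$ for $s'<s$.

Thus no index greater than $k$ can be the smallest maximizer. It follows that $\mathcal O_{p,S}(c)=\mathcal O_{k,k}(c)$ for all $p\ge k$. $\blacksquare$

### 4.6 Proof of Corollary 1

For the upper bound, first apply Theorem 1 with one query per batch and $\lambda=1$. This gives $O(GD(\sqrt T+TN^{-1/4}))$.

Next, apply it with $m$ queries per batch and $\lambda=\frac12\ln(2m)$. Since $m\ge N^2$, we have $\exp(\lambda)/(mN)\le\sqrt2/N^2$ and $n/\lambda\le3\nu$. The resulting bound is
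$$O\left(GD\left(\sqrt T+\frac T{\sqrt N}+\frac{T\nu^{1/4}}{N^{3/4}}\right)\right).$$
The middle term is at most the first if $N\ge T$, and at most the third if $N\le\nu$. Taking the better of the two algorithms proves the upper bound.

If $N\le2^{-23}\nu$, the lower bound is Theorem 2. Otherwise $N\ge T$ and $\nu<2^{23}N$, so the claimed rate is $\Theta(GD\sqrt T)$, and (15) applies. $\blacksquare$

## 5 Conclusion and Future Work

We have determined how much wide batches of LO calls help in projection-free online learning. With one batch of polynomial size per round, and up to logarithms, they recover the regret of projected gradient descent for $n\le T$. They improve on OFW until $n$ reaches $T^2$, and give no improvement beyond that point. The rates are the same for linear, smooth and general convex losses, and for oblivious and adaptive adversaries.

Several cases are not settled here. Theorem 2 does not cover $2^{-23}\nu<N<T$. For narrow batches in moderate dimension, including single calls with $n\ll T^2$, our two bounds need not match. Finally, our model counts only rounds of interaction with the oracle. The arithmetic inside Algorithm 1 is sequential, and it would be useful to parallelize it as well.
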